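\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,vlined]{algorithm2e}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\T}{\mathrm{T}}
\newcommand{\xs}{x^\star}
\newcommand{\kb}{\bar\kappa_A}
\newcommand{\op}{o_{\PP}(1)}
\newcommand{\prox}{\mathbf{prox}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\res}{\operatorname{res}}
\newcommand{\Gap}{\operatorname{Gap}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{On the Optimal Complexity of Linearly Constrained Optimization with Randomly Oriented Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

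\begin{abstract}
Minimizing a smooth strongly convex function $f$ subject to $Ax=b$ takes $\Theta(\kappa_A\sqrt{\kappa_f}\log(1/\epsilon))$ matrix-vector products in the worst case, and the known hard instances align $f$ with $A$. We determine the complexity when $f$ and the singular values of $A$ remain adversarial but the singular vectors are random. For $b=0$ and every finitely supported spectrum, we find the exact high-dimensional minimax error of randomized algorithms that use $k$ rounds of products. A sequential method reaches the same error with $k\log_2(8k)$ products with each of $A$ and $A^\T$. When the null space has a constant fraction of the dimension, this gives the complexity $\tilde O((\kappa_A+\kb\sqrt{\kappa_f})\log(1/\epsilon))$. Here $\kb$ is the ratio of the largest singular value to the \emph{harmonic mean} of the singular values. The bound is tight up to logarithmic factors. The lower bound uses a quadratic objective that the algorithm knows completely, and it extends the worst-case product bound to all randomized algorithms.
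\end{abstract}

\section{Introduction}
We consider the linear equality constrained problem
\begin{equation}\label{prob}
\min_x\ f(x),\quad \text{s.t.}\ Ax=b,
\end{equation}
where $f:\RR^n\to\RR$ is $L_f$-smooth and $\mu_f$-strongly convex and $A\in\RR^{m\times n}$ has full row rank. Let $\kappa_f=L_f/\mu_f$, let $\kappa_A$ be the condition number of $A$, and let $\xs$ be the solution.

Zhu, Chen, Zhang and Wen \cite{zhu} showed that minimizing $f(x)+h(Ax-b)$ by first-order methods costs, up to logarithms, $\kappa_A$ times as much as minimizing $f$ alone. All their lower bounds are proved for equality constraints, and their instance explains the factor $\kappa_A$. The matrix is the difference operator on a path of $2N$ blocks, and the objective couples block $i$ with block $N+i$. Each link of Nesterov's chain is thus separated from the next by $N\asymp\kappa_A$ products with $A^\T A$.

This construction places $f$ in a very particular position relative to $A$, which suggests a question. \emph{If we keep $f$ and the singular values of $A$, but rotate the constraint at random, do the two condition numbers still multiply?}

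The answer depends on the whole spectrum, and it has a closed form. Let $\nu$ be the eigenvalue distribution of $A^\T A$, let $p=\nu(\{0\})$ and $q=1-p$, and let $\varphi_0,\varphi_1,\dots$ be the orthonormal polynomials of $\nu$. Define a number $Q$ and a random positive integer $J$ by
\begin{equation}\label{QJ}
Q=\frac12+\frac12\sqrt{1+pq\,\frac{(\kappa_f-1)^2}{\kappa_f}},\qquad
\PP(J=j)=\frac pq\,\varphi_j(0)^2\quad(j\ge1).
\end{equation}
Let $S=J_1+\dots+J_M$, where the $J_i$ are copies of $J$, the variable $M$ is geometric on $\{1,2,\dots\}$ with mean $Q$, and all of them are independent. We prove that for $b=0$ and $n\to\infty$, the minimax relative squared error after $k$ rounds of products is exactly
\begin{equation}\label{Ek}
\mathcal E_k=\Big(1-\frac pQ\Big)\,\PP(S>k).
\end{equation}
Informally, about $Q$ projections onto $\ker A$ are needed, and each has the random cost $J$. The factor multiplying $Q$ is therefore an average cost. It is controlled by
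\[
\kb=\frac1m\sum_{i=1}^m\frac{\|A\|}{\sigma_i(A)}\le\kappa_A,
\]
which can stay bounded while $\kappa_A\to\infty$.

\medskip\noindent\textbf{Contribution.} Table \ref{tab} summarizes the resulting complexities.
\begin{itemize}
\item For every $f$, we reach the error $\mathcal E_k$ in $k$ rounds, or in $k\log_2(8k)$ sequential iterations (Theorem \ref{thm:upper}). The sequential method has inner loops of lengths $1,2,1,4,1,2,1,8,\dots$.
\item For an explicit quadratic $f$, no randomized algorithm does better than $\mathcal E_k$ in $k$ rounds, even if it knows $f$ and $\nu$ (Theorem \ref{thm:lower}).
\item For $p$ bounded away from zero, the product $\kappa_A\sqrt{\kappa_f}$ improves to $\kappa_A+\kb\sqrt{\kappa_f}$, and both terms are necessary. The case $\kb\asymp\kappa_A$ gives the lower bound $\Omega(\kappa_A\sqrt{\kappa_f}\log(1/\epsilon))$ for all randomized algorithms.
\item For quadratic $f$, the improvement is achieved inside the linear span class of \cite{zhu}, with gradient evaluations counted as well (Theorem \ref{thm:span}).
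\end{itemize}
The results are asymptotic in the dimension, and the algorithms use $\nu$. Outside Section \ref{sec:quad}, only products with $A$ and $A^\T$ are counted.

\begin{table}[ht]
\centering
\begin{tabular}{l|l|c}
\hline\hline
Orientation & Setting & Number of iterations\\\hline
Worst case \cite{salim,zhu} & Strongly convex & $\Theta(\kappa_A\sqrt{\kappa_f}\log(1/\epsilon))$\\
Random & Strongly convex, $p=\frac12$ & $\tilde\Theta((\kappa_A+\kb\sqrt{\kappa_f})\log(1/\epsilon))$\\
Random & Matrix of \cite{zhu}, $\kappa_f\gtrsim\kappa_A$ & $\tilde\Theta(\sqrt{\kappa_A\kappa_f}\log(1/\epsilon))$\\\hline
Worst case \cite{zhu} & Convex & $\tilde\Theta(\kappa_AD\sqrt{L_f/\epsilon})$\\
Random & Convex, $p=\frac12$ & $\tilde O(\kappa_A+\kb D\sqrt{L_f/\epsilon})$, \ $\Omega(\kb D\sqrt{L_f/\epsilon})$\\
\hline\hline
\end{tabular}
\caption{An iteration is one product with $A$ and one with $A^\T$, and $D$ bounds $\|\xs\|$. The lower bounds for random orientation hold for all randomized algorithms.}\label{tab}
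\end{table}

\noindent\textbf{Related works.} The worst-case bound $\Theta(\kappa_A\sqrt{\kappa_f}\log(1/\epsilon))$ for \eqref{prob} is due to Salim et al.\ \cite{salim}, who build on the decentralized result of Scaman et al.\ \cite{scaman}. These lower bounds, like those of \cite{zhu}, are stated for span algorithms. Woodworth and Srebro \cite{ws} treat randomized algorithms by hiding a non-quadratic objective. For linear systems, Derezi\'nski, Epperly and Meyer \cite{dem} and Shamir \cite{shamir} recently proved randomized lower bounds of order $\kappa\log(1/\epsilon)$, and of order $\sqrt\kappa\log(1/\epsilon)$ in the positive definite case. These give the two factors separately, but not their product. Our lower bound adapts the reduction from adaptive algorithms to block Krylov methods of Chewi et al.\ \cite{chewi} to two non-commuting matrices.

Pedregosa and Scieur \cite{ps} use orthogonal polynomials to describe optimal average-case methods for unconstrained quadratics. There a single spectral measure describes the problem, so the question of relative position does not arise.

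Our upper bound draws on approximate message passing. The fixed-point equation in Section \ref{sec:intuition} is that of orthogonal and vector AMP \cite{oamp,vamp}. Proposition \ref{prop:gauss} is a state evolution statement proved by the conditioning technique of \cite{bolthausen,vamp,takeuchi}; see \cite{fletcher} for non-separable maps. Iterates with orthogonal increments appear in \cite{montanari}, and AMP is known to be optimal among first-order methods for certain Gaussian estimation problems \cite{cmw}. Vector AMP applies an exact matrix inverse at every step, while long-memory variants \cite{fan,mamp} use only products. To our knowledge, the number of products needed for a general spectrum had not been determined. Refreshing expensive corrections less often than cheap ones is in the spirit of multilevel Monte Carlo \cite{giles}.

\medskip\noindent\textbf{Organization.} Section \ref{sec:pre} defines the model and estimates the law of $S$. Sections \ref{sec:upper} and \ref{sec:lower} contain the upper and lower bounds, each beginning with the strongly convex case. Section \ref{sec:quad} gives the linear span method for quadratic objectives.

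\medskip\noindent\textbf{Notations.} We write $W=A^\T A$ and $\bar x=A^+b$, and $P$ is the orthogonal projector onto $\ker A$. The vector $g$ has law $N(0,I_n/n)$, so $\EE\|g\|^2=1$. The symbol $\op$ stands for a scalar or vector whose norm tends to zero in probability as $n\to\infty$. We put $\theta=1-1/Q$. The notation $\tilde O$ hides logarithms of the problem parameters, and never the dimension.

\section{Preliminaries}\label{sec:pre}

\subsection{Problem class and algorithm class}
\textbf{Randomly oriented problems.} Fix $L_f\ge\mu_f>0$ and a probability measure $\nu=p\delta_0+q\nu_+$, where $0<p<1$ and $\nu_+$ has $\ell<\infty$ atoms in $(0,\infty)$. For each $n$, an adversary chooses $f$, a matrix $A_0\in\RR^{m\times n}$ of full row rank, and a vector $b_0$. The eigenvalues of $A_0^\T A_0$ lie in the support of $\nu$, and their empirical distribution converges to $\nu$. The instance is \eqref{prob} with
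\[
A=VA_0U^\T,\qquad b=Vb_0,
\]
where $U$ and $V$ are independent Haar orthogonal matrices. For example, $A_0$ may be the Kronecker product of a fixed matrix with $I_d$, as in \cite{zhu}. With $\lambda_{\min},\lambda_{\max}$ the extreme atoms of $\nu_+$, we set
\[
\kappa_A=\sqrt{\lambda_{\max}/\lambda_{\min}},\qquad \kb=\int\sqrt{\lambda_{\max}/\lambda}\,d\nu_+(\lambda).
\]

\noindent\textbf{Algorithms.} An algorithm knows $f$, $b$ and $\nu$. It may be randomized and has unlimited computing power, but it accesses $A$ only through adaptively chosen products. A \emph{round} consists of at most $B$ products with $A$ followed by at most $B$ products with $A^\T$, where $B$ is arbitrary but independent of $n$. An \emph{iteration} is a round with $B=1$.

\medskip\noindent\textbf{Suboptimality measure.} In the strongly convex case, $x$ is \emph{$\epsilon$-accurate} if $\|x-\xs\|\le\epsilon\|\xs\|$. In the convex case we use the Lagrangian gap, as in \cite[Section 5.2]{zhu}:
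\[
\Gap(x)=f(x)-f(\xs)-\ip{\nabla f(\xs)}{x-\xs}.
\]

\subsection{The cost of a projection}
The polynomials $\varphi_0=1,\varphi_1,\dots,\varphi_\ell$ form an orthonormal basis of $L^2(\nu)$. The function $\beta=(\mathbf 1_{\{0\}}-p)/\sqrt{pq}$ has mean zero and norm one, and
\begin{equation}\label{beta}
\beta(W)=\frac{P-pI}{\sqrt{pq}}=\sum_{j=1}^\ell\beta_j\varphi_j(W),\qquad \beta_j=\sqrt{p/q}\,\varphi_j(0).
\end{equation}
Hence $\PP(J=j)=\beta_j^2$ is a probability distribution. Conditioning on $J_1$ gives
\begin{equation}\label{renewal}
\PP(S>k)=\sum_{j>k}\beta_j^2+\theta\sum_{j\le k}\beta_j^2\,\PP(S>k-j).
\end{equation}

\begin{lemma}\label{lem:tail}
Let $\Lambda_k=\min\{\int r^2d\nu_+:\deg r\le k,\ r(0)=1\}$. Then $\PP(J>k)=\Lambda_k/(p+q\Lambda_k)$. In particular, $\Lambda_k\le\PP(J>k)\le\Lambda_k/p$.
\end{lemma}
\begin{proof}
The tail $\PP(J>k)$ is the squared distance from $\beta$ to the polynomials of degree at most $k$. This is $1/(pq)$ times the squared distance from $\mathbf 1_{\{0\}}$ to them. Fixing the value $a$ of the polynomial at zero, the latter equals $\min_a\{p(1-a)^2+q\Lambda_ka^2\}=pq\Lambda_k/(p+q\Lambda_k)$. Finally, $\Lambda_k\le1$.
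\end{proof}

\begin{lemma}\label{lem:poly}
Let $0<\lambda_-\le\lambda_+$ and $\kappa=\sqrt{\lambda_+/\lambda_-}$. There are polynomials $r_k$ with $\deg r_k\le k$ and $r_k(0)=1$ such that
\[
\sum_{k\ge0}e^{2k/\kappa}r_k(\lambda)^2\le10\sqrt{\lambda_+/\lambda}\qquad\text{for all }\lambda\in[\lambda_-,\lambda_+].
\]
\end{lemma}
\begin{proof}
Write $\lambda=\lambda_+\sin^2\vartheta$ with $\vartheta\in(0,\pi/2]$. Then $D_i=\frac{\sin((2i+1)\vartheta)}{(2i+1)\sin\vartheta}$ is a polynomial of degree $i$ in $\lambda$ that equals $1$ at zero. The Fourier series of the triangle wave gives
\[
\sum_{i\ge0}D_i^2=\frac{\pi\vartheta}{4\sin^2\vartheta}\le\frac{\pi^2}{8\sin\vartheta}.
\]
Let $T_i$ be the Chebyshev residual polynomial of degree $i$ for the interval. It satisfies $T_i(0)=1$ and $|T_i|\le2e^{-2i/\kappa}$ on the interval. For $r_k=D_{\lfloor k/2\rfloor}T_{\lceil k/2\rceil}$, the sum in the lemma is at most $8\sum_iD_i^2\le\pi^2/\sin\vartheta$.
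\end{proof}

\begin{lemma}\label{lem:S}
If $0<\gamma\le(\kappa_A+40Q\kb/p)^{-1}$, then $\EE e^{\gamma J}\le1+\frac1{2Q}$ and $\PP(S>k)\le2e^{-\gamma k}$ for all $k\ge0$.
\end{lemma}
\begin{proof}
By Lemmas \ref{lem:tail} and \ref{lem:poly},
\[
\EE e^{\gamma J}-1=(e^\gamma-1)\sum_{k\ge0}e^{\gamma k}\PP(J>k)\le2\gamma\cdot\frac{10\kb}{p}\le\frac1{2Q}.
\]
If the tail bound holds below $k$, then \eqref{renewal} gives $\PP(S>k)\le2e^{-\gamma k}\max\{\theta,\frac12\}\,\EE e^{\gamma J}$. Since $\max\{\theta,\frac12\}\le1-\frac1{2Q}$, the bound holds at $k$.
\end{proof}

\subsection{Two facts about random rotations}
Let $\xi$ be uniform on the unit sphere of a subspace with projector $\Pi$, where $\tr\Pi\to\infty$. For a vector $a$ and a matrix $G$ of bounded norm that are independent of $\xi$, a second moment computation gives
\begin{equation}\label{sphere}
\ip a\xi=\op,\qquad \ip\xi{G\xi}=\tr(\Pi G)/\tr\Pi+\op.
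\end{equation}

\begin{lemma}\label{lem:cond}
Let a compact group act linearly on two Euclidean spaces, and let $F$ be an equivariant measurable map between them. If $X$ has an invariant law, then the law of $X$ given $F(X)$ is invariant under the stabilizer of $F(X)$.
\end{lemma}
\begin{proof}
Realize $X$ as $OX'$, where $X'$ has the same law as $X$ and $O$ is an independent Haar element. Given $X'$ and $F(X)=y$, the element $O$ is uniform on the coset $\{O:OF(X')=y\}$. This law is invariant under left multiplication by the stabilizer of $y$.
\end{proof}

\section{Upper bounds}\label{sec:upper}

\subsection{Strongly convex case: Intuition}\label{sec:intuition}
Assume for now that $\bar x$ is available. This is automatic if $b=0$, and Corollary \ref{cor:upper} removes the assumption. For $\omega\in[q\mu_f/p,\ qL_f/p]$, define
\[
\psi(z)=\frac{\prox_{f/\omega}(z)-qz}{\sqrt{pq}},\qquad \res(z)=z-\frac{\bar x}q-\beta(W)\psi(z).
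\]
Solving \eqref{prob} amounts to making this residual small.

\begin{lemma}\label{lem:res}
For every $z$, we have $\|\prox_{f/\omega}(z)-\xs\|\le2\kappa_f\|\res(z)\|$.
\end{lemma}
\begin{proof}
Let $x=\prox_{f/\omega}(z)$, so that $\nabla f(x)=\omega(z-x)$. By \eqref{beta},
\[
\res(z)=\frac1pP(z-x)+\frac1q\big((I-P)x-\bar x\big).
\]
The two terms are orthogonal and $p\omega\le L_f$. Hence $\|P\nabla f(x)\|\le L_f\|\res(z)\|$ and $\|(I-P)x-\bar x\|\le\|\res(z)\|$. Now split the right side of $\mu_f\|x-\xs\|^2\le\ip{\nabla f(x)-\nabla f(\xs)}{x-\xs}$ along $P$ and $I-P$. Since $P\nabla f(\xs)=0$ and $(I-P)\xs=\bar x$, we obtain
\begin{equation}\label{errbound}
\mu_f\|x-\xs\|\le\|P\nabla f(x)\|+L_f\|(I-P)x-\bar x\|,
\end{equation}
and the claim follows.
\end{proof}

Put $\alpha_-=\omega/(\omega+L_f)$ and $\alpha_+=\omega/(\omega+\mu_f)$, so that $\alpha_-\le q\le\alpha_+$. The map $\prox_{f/\omega}$ is the gradient of an $\alpha_-$-strongly convex and $\alpha_+$-smooth function, namely the conjugate of $f/\omega+\frac12\|\cdot\|^2$. In particular, $\psi$ is $(pq)^{-1/2}$-Lipschitz. It contracts in mean square when its increment is uncorrelated with that of its argument.

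\begin{lemma}\label{lem:contract}
The maximum over $\omega$ of $\theta(\omega)=(\alpha_+-q)(q-\alpha_-)/(pq)$ equals $\theta$. If square integrable random vectors $Z,Z'$ satisfy $\EE\ip{\psi(Z)-\psi(Z')}{Z-Z'}=0$, then
\[
\EE\|\psi(Z)-\psi(Z')\|^2\le\theta\,\EE\|Z-Z'\|^2.
\]
\end{lemma}
\begin{proof}
A direct calculation gives
\[
\frac1{1-\theta(\omega)}=\frac{pq(\omega+\mu_f)(\omega+L_f)}{p\omega^2+q\mu_fL_f}.
\]
This is the Rayleigh quotient at $(\sqrt p\,\omega,\sqrt{q\mu_fL_f})$ of the symmetric matrix with diagonal $(q,p)$ and off-diagonal entry $\sqrt{pq}\,(\kappa_f+1)/(2\sqrt{\kappa_f})$. Its top eigenvalue is $Q\ge1$, and its top eigenvector is positive. The corresponding $\omega>0$ has $\theta(\omega)=\theta\ge0$, so it lies in the allowed interval.

Let $\Delta=Z-Z'$ and $\Delta'=\prox_{f/\omega}(Z)-\prox_{f/\omega}(Z')$. By \cite[Theorem 2.1.12]{nesterov}, $\ip{\Delta'-\alpha_-\Delta}{\Delta'-\alpha_+\Delta}\le0$. Substitute $\Delta'=q\Delta+\sqrt{pq}\,(\psi(Z)-\psi(Z'))$ and take expectations.
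\end{proof}

If $\nabla f(0)=0$ and $b=0$, then $\xs=0$ and we return it. Otherwise we tune two scalars, which requires no product with $A$.

\begin{lemma}\label{lem:calib}
There exist $\omega\in[q\mu_f/p,\ qL_f/p]$ and $\sigma>0$ such that
\[
\EE\ip{\psi(\sigma g)}g=0,\qquad \EE\|\psi(\sigma g)\|^2+\|\bar x\|^2/q^2=\sigma^2.
\]
\end{lemma}
\begin{proof}
Let $F_1(\omega,\sigma)$ be the first left side and $F_2(\omega,\sigma)$ the square root of the second. Both are continuous. We have $F_1\le0$ at the left endpoint for $\omega$, where $\alpha_+=q$, and $F_1\ge0$ at the right endpoint, where $\alpha_-=q$.

Put $\bar\sigma=(\max_\omega\|\psi(0)\|+\|\bar x\|/q)/(1-\sqrt\theta)$. The function $\min\{F_2,\bar\sigma\}-\sigma$ is nonpositive at $\sigma=\bar\sigma$. It is positive for small $\sigma$, uniformly in $\omega$, because $\psi(0)$ and $\bar x$ do not both vanish. By the Poincar\'e--Miranda theorem it has a common zero with $F_1$. At this zero, Lemma \ref{lem:contract} with $Z=\sigma g$ and $Z'=0$ gives $F_2\le\|\psi(0)\|+\sqrt\theta\sigma+\|\bar x\|/q\le\bar\sigma$. Hence $F_2=\sigma$.
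\end{proof}

The norm $\|\bar x\|=\|A_0^+b_0\|$ is deterministic, and so are $\omega$ and $\sigma$. Replacing $f$ by $\sigma^{-2}f(\sigma\,\cdot)$ and $b$ by $b/\sigma$, we assume from now on that $\sigma=1$. For $v\in[0,1]$, define
\[
\psi_v(z)=\EE\,\psi(z+\sqrt{1-v}\,g),\qquad C(v)=\EE\|\psi_v(\sqrt v\,g)\|^2,\qquad v_0=\|\bar x\|^2/q^2.
\]
The function $C$ is nondecreasing by Jensen's inequality, and $C(1)=1-v_0$. Apply Lemma \ref{lem:contract} to two jointly Gaussian copies $Z,Z'$ of $g$ with correlation $v$. Its hypothesis holds because $\EE\ip{\psi(Z)}{Z'}=v\,\EE\ip{\psi(Z)}Z=0$. Since $\EE\ip{\psi(Z)}{\psi(Z')}=C(v)$, we get
\begin{equation}\label{Cv}
C(1)-C(v)\le\theta(1-v).
\end{equation}

The plain iteration $z\leftarrow\bar x/q+\beta(W)\psi(z)$ would need a full projection at every step. In random orientation, however, the terms $\beta_j\varphi_j(W)\psi(z)$ are nearly orthogonal. An outdated $j$th term then enters the squared error only with weight $\beta_j^2$. We can therefore afford to refresh it about once every $j$ steps.

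\subsection{Strongly convex case: Analysis}
A \emph{schedule} assigns to each $j$ a nondecreasing sequence $s_j(t)\in\{-1,0,\dots,t-1\}$, $t\ge0$.

\begin{algorithm}[H]
\caption{Projection with delayed high-degree terms}\label{alg}
\textbf{Input:} $\bar x$, $\nu$, the calibrated map $\psi$, a schedule, and a number of steps $K$.\\
\textbf{Initialize:} $y_{-1}=0$, $c_{-1}=0$.\\
\For{$t=0,\dots,K$}{
$z_t=\bar x/q+\sum_j\beta_j\varphi_j(W)\,y_{s_j(t)}$ \ and \ $v_t=v_0+\sum_j\beta_j^2\,c_{s_j(t)}$.\\
$y_t=\psi_{v_t}(z_t)$ \ and \ $c_t=C(v_t)$.\\
$x_t=qz_t+\sqrt{pq}\,y_t$.
}
\textbf{Output:} $x_K$.
\end{algorithm}

By induction, $v_t$ and $c_t$ are nondecreasing, $v_t\le1$ and $c_t\le C(1)$. We use two schedules.
\begin{itemize}
\item The \emph{parallel} schedule is $s_j(t)=\max\{t-j,-1\}$. Step $t\ge1$ takes one round, which multiplies the vectors $W^{t-1-s}y_s$, $0\le s<t$, by $W$.
\item The \emph{dyadic} schedule is $s_j(t)=\hat\jmath\lfloor t/\hat\jmath\rfloor-1$, where $\hat\jmath=2^{\lceil\log_2j\rceil}<2j$. At step $t\ge1$, only the terms with $\hat\jmath\mid t$ change. They are obtained from $W^iy_{t-1}$, with $i$ up to the largest power of two dividing $t$. For $k\ge1$, the number of iterations in the first $2k$ steps is thus at most
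\begin{equation}\label{cost}
2k+\sum_{i\ge1}2^{i-1}\lfloor2k/2^i\rfloor\le k\log_2(8k).
\end{equation}
\end{itemize}

We compare the iterates with a Gaussian model. Let $B_1,\dots,B_\ell$ be independent Brownian motions with $B_j(c)\sim N(0,cI_n/n)$, and let $Z_0\sim N(0,v_0I_n/n)$ be independent of them. Put
\[
Z_t=Z_0+\sum_j\beta_jB_j(c_{s_j(t)}).
\]
This process has independent increments and $\EE\|Z_t\|^2=v_t$. The next proposition allows a general rule for $y_t$, which is needed in Section \ref{sec:quad}.

\begin{proposition}\label{prop:gauss}
Fix $T$, a schedule, and deterministic numbers $0=c_{-1}\le c_0\le\dots\le c_T\le1$. Let $z_t$ be formed as in Algorithm \ref{alg} from $y_t=\Psi_t(z_0,\dots,z_t)$, where the $\Psi_t$ are deterministic maps with Lipschitz constants bounded in $n$. Suppose that $Y_t=\Psi_t(Z_0,\dots,Z_t)$ satisfies
\begin{equation}\label{hyp}
\EE\ip{Y_s}{Y_t}=c_s,\qquad \EE\ip{Z_s}{Y_t}=0\qquad(0\le s\le t\le T).
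\end{equation}
Then for all $0\le s,t\le T$,
\[
\ip{z_s}{z_t}=v_{\min(s,t)}+\op,\qquad \ip{y_s}{y_t}=c_{\min(s,t)}+\op,\qquad \ip{z_s}{y_t}=\op.
\]
\end{proposition}
\begin{proof}
The $c_t$ may depend on $n$. By passing to subsequences, we may assume that they converge. Let $\bar x_i$ be the nonzero components of $\bar x$ in the eigenspaces of $W$. Their norms are deterministic. Write $Z_0=\sum_i\|\bar x_i\|g_i^0/q$ with independent copies $g_i^0$ of $g$.

Let $G$ be one of the vectors $g_i^0$ or $B_j(c_s)$. Its conditional mean given $Z_0,\dots,Z_t$ is a linear combination of these with scalar coefficients. Hence \eqref{hyp} gives $\EE\ip G{Y_t}=0$. Moreover, all vectors of the model are uniformly Lipschitz functions of boundedly many independent copies of $g$, and they have bounded second moments. By the Gaussian Poincar\'e inequality, their inner products have variance $O(1/n)$. It therefore suffices to construct a coupling in which
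\begin{equation}\label{couple}
z_t=Z_t+\op,\qquad y_t=Y_t+\op,\qquad \varphi_j(W)y_t=B_j(c_t)+\op\quad(1\le j\le\ell).
\end{equation}

We reveal $W$ gradually. Before step $t$, we have revealed the $g_i^0$, the $B_j(c_s)$ with $s<t$, and a $W$-invariant subspace $\mathcal K$ of bounded dimension with two properties.
\begin{enumerate}
\item[(a)] Given everything revealed, the law of $W$ is invariant under conjugation by the orthogonal maps that fix $\mathcal K$ pointwise.
\item[(b)] $\mathcal K$ has an asymptotically orthonormal basis. Up to $\op$, each basis vector is a bounded multiple of some $g_i^0$, $B_j(c_s)-B_j(c_{s-1})$ or $Y_s-Y_{s-1}$, with $s<t$ and $Y_{-1}=0$.
\end{enumerate}
We use the following observation. A uniformly random orthonormal frame of bounded size, in a subspace of bounded codimension, is obtained by projecting independent copies of $g$ and applying Gram--Schmidt. This moves each vector by $\op$. Given such a frame, we can sample those copies from their conditional law using extra independent randomness.

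Initially, $\mathcal K$ is spanned by the $\bar x_i/\|\bar x_i\|$. They form a uniform frame, which we couple with the $g_i^0$. Then $z_0=Z_0+\op$, and (a) follows from Lemma \ref{lem:cond} applied to $U$.

At step $t$, the first two relations in \eqref{couple} follow from the earlier steps and the Lipschitz bound. Put $\Delta=Y_t-Y_{t-1}$ and $\delta=c_t-c_{t-1}$, so that $\|\Delta\|^2=\delta+\op$. If $\delta\to0$, we draw the Brownian increments independently and leave $\mathcal K$ unchanged. The third relation then follows from the one at $t-1$.

Suppose that $\lim\delta>0$. By \eqref{hyp}, the vector $\Delta$ is asymptotically orthogonal to the basis in (b). Its normalized projection $w_0$ onto $\mathcal K^\perp$ therefore satisfies $\Delta=\sqrt\delta\,w_0+\op$, and $w_0$ is determined by what has been revealed. (If the projection vanishes, take any unit vector in $\mathcal K^\perp$.) Now reveal $w_j=\varphi_j(W)w_0\in\mathcal K^\perp$ for $1\le j\le\ell$. By (a) and \eqref{sphere},
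\[
\ip{w_i}{w_j}=\int\varphi_i\varphi_j\,d\nu+\op=\mathbf 1_{i=j}+\op\qquad(0\le i,j\le\ell).
\]
By (a) again, Gram--Schmidt turns $w_1,\dots,w_\ell$ into a uniform frame of $(\mathcal K+\RR w_0)^\perp$. Hence $w_j=g_j+\op$ for independent copies $g_j$ of $g$ that are also independent of the past. Define $B_j(c_t)=B_j(c_{t-1})+\sqrt\delta\,g_j$, which gives the third relation.

Finally, add $w_0,\dots,w_\ell$ to $\mathcal K$. The enlarged space is $W$-invariant, because the $\varphi_j$ span all functions on the spectrum. Property (b) is immediate, and (a) follows from Lemma \ref{lem:cond}.
\end{proof}

Write $e_t=1-v_t$ and $d_t=C(1)-c_t$. These sequences are nonincreasing and satisfy
\begin{equation}\label{ed}
e_t=\sum_j\beta_j^2\,d_{s_j(t)},\qquad d_{-1}=e_0=C(1).
\end{equation}

\begin{proposition}\label{prop:error}
For every schedule and every fixed $K$, Algorithm \ref{alg} satisfies
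\[
\|x_K-\xs\|^2=q^2e_K+pq\,d_K+\op,\qquad \|\xs-\bar x\|^2=qe_0+\op.
\]
\end{proposition}
\begin{proof}
For the analysis only, continue the run to a time $T>K$ with $s_j(t)=t-1$ for $t>K$. To check \eqref{hyp}, put $Z_\infty=Z_0+\sum_j\beta_jB_j(C(1))$, which has the law of $g$. Then $Y_t=\psi_{v_t}(Z_t)=\EE[\psi(Z_\infty)\mid Z_0,\dots,Z_t]$ is a martingale, so $\EE\ip{Y_s}{Y_t}=C(v_s)$ for $s\le t$. Also, by Lemma \ref{lem:calib},
\[
\EE\ip{Z_s}{Y_t}=\EE\ip{Z_s}{\psi(Z_\infty)}=v_s\,\EE\ip{Z_\infty}{\psi(Z_\infty)}=0.
\]
Since $\bar x=qz_0$, Proposition \ref{prop:gauss} yields
\begin{equation}\label{xT}
\begin{split}
\|x_T-x_K\|^2&=q^2(e_K-e_T)+pq(d_K-d_T)+\op,\\
\|x_T-\bar x\|^2&=q^2(e_0-e_T)+pq(e_0-d_T)+\op.
\end{split}
\end{equation}
For $t>K$, \eqref{Cv} and \eqref{ed} give $e_{t+1}=d_t\le\theta e_t$. Thus $e_T$ and $d_T$ tend to zero as $T\to\infty$, uniformly in $n$. Furthermore,
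\[
\res(z_T)=z_T-z_{T+1}+\beta(W)\big(y_T-\psi(z_T)\big),
\]
where $\|z_T-z_{T+1}\|^2\le e_T+\op$ and $\|y_T-\psi(z_T)\|^2\le e_T/(pq)$. The last bound also gives $\|x_T-\prox_{f/\omega}(z_T)\|^2\le e_T$. By Lemma \ref{lem:res}, $\|x_T-\xs\|\le C_0\sqrt{e_T}+\op$, where $C_0$ depends only on $p$ and $\kappa_f$. Let $n\to\infty$ and then $T\to\infty$ in \eqref{xT}.
\end{proof}

\begin{theorem}\label{thm:upper}
Fix $k\ge1$ and suppose that $\bar x$ is given. Run Algorithm \ref{alg} with the parallel schedule and $K=k$, or with the dyadic schedule and $K=2k$. The first choice uses $k$ rounds, and the second at most $k\log_2(8k)$ iterations. For every sequence of instances in the class, both satisfy
\[
\|x_K-\xs\|^2\le\big(\mathcal E_k+\op\big)\|\xs\|^2.
\]
\end{theorem}
\begin{proof}
Let $a=1$ for the parallel schedule and $a=2$ for the dyadic one, so that $s_j(t)\ge t-aj$. By \eqref{Cv}, $d_t\le\theta e_t$ for $t\ge0$. Hence \eqref{ed} gives, for every $i\ge0$,
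\[
e_{ai}\le e_0\sum_{j>i}\beta_j^2+\theta\sum_{j\le i}\beta_j^2\,e_{a(i-j)}.
\]
Comparison with \eqref{renewal} shows by induction that $e_{ak}\le e_0\,\PP(S>k)$. Since $q+p\theta=1-p/Q$, Proposition \ref{prop:error} yields
\[
\|x_K-\xs\|^2\le q(q+p\theta)e_K+\op\le\mathcal E_k\|\xs-\bar x\|^2+\op.
\]
Finally, $\|\xs\|^2=\|\bar x\|^2+\|\xs-\bar x\|^2=q^2v_0+qe_0+\op\ge q^2+\op$, so the additive error is also a relative one.
\end{proof}

\begin{corollary}\label{cor:upper}
Let $p$ be at least a positive absolute constant, and let $0<\epsilon\le1/2$. For arbitrary $b$, an $\epsilon$-accurate point can be found with probability tending to one in
\[
O\big(k\log k+\kappa_A\log(\kappa_f/\epsilon)\big)\ \text{ iterations, where }\ k=O\big((\kappa_A+\kb\sqrt{\kappa_f})\log(1/\epsilon)\big).
\]
\end{corollary}
\begin{proof}
Chebyshev iteration computes $\bar x'=(I-T_i(W))\bar x$ from $A^\T b$, with $\|\bar x'-\bar x\|\le\epsilon\|\bar x\|/(4\kappa_f)$, in $O(\kappa_A\log(\kappa_f/\epsilon))$ iterations. Replace $b$ by $b'=A\bar x'$. The new problem belongs to the class, and $A^+b'=\bar x'$ is known exactly. Inequality \eqref{errbound} holds for every $x$, so the new solution is within $\epsilon\|\xs\|/4$ of $\xs$. Apply Theorem \ref{thm:upper} with $\mathcal E_k\le\epsilon^2/16$. Lemma \ref{lem:S} and $Q\le1+\sqrt{\kappa_f}/4$ give the stated $k$.
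\end{proof}

\begin{example}[Spectrum of a planar flow constraint]
The divergence operator on the $N\times N$ torus has $2N^2$ columns and rank $N^2-1$, so $p\approx1/2$. Its nonzero singular values are $2(\sin^2(\pi i/N)+\sin^2(\pi j/N))^{1/2}$. Therefore $\kappa_A\asymp N$, whereas
\[
\kb\asymp N^{-1}\sum_{0\le i,j\le N,\ (i,j)\ne(0,0)}(i^2+j^2)^{-1/2}=O(1).
\]
With these singular values and random orientation, $\tilde O((\kappa_A+\sqrt{\kappa_f})\log(1/\epsilon))$ iterations suffice for every $f$.
\end{example}

\subsection{Convex case}
\begin{corollary}\label{cor:convex}
Let $p$ be as in Corollary \ref{cor:upper}, and let $f$ be convex and $L_f$-smooth. Suppose that, with probability tending to one, there is a solution with $\|\xs\|\le D$. For $0<\epsilon\le L_fD^2/2$, a point with $\Gap(x)\le\epsilon$ can be found with probability tending to one in $\tilde O(\kappa_A+\kb D\sqrt{L_f/\epsilon})$ iterations.
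\end{corollary}
\begin{proof}
As in \cite{zhu}, we regularize. The constrained minimizer $x'$ of $f+\frac\epsilon{4D^2}\|\cdot\|^2$ satisfies $\|x'\|\le D$ and $\Gap(x')=f(x')-f(\xs)\le\epsilon/4$. The function $\Gap$ is nonnegative and $L_f$-smooth, so $\Gap(x)\le2\Gap(x')+L_f\|x-x'\|^2$. Apply Corollary \ref{cor:upper} to the regularized problem with relative accuracy $\sqrt{\epsilon/(2L_fD^2)}$.
\end{proof}

\section{Lower bounds}\label{sec:lower}

\subsection{The construction of the hard instance}
Let $\kappa_f>1$ and $b=0$, and let $\omega$ be the maximizer in Lemma \ref{lem:contract}. Then $\alpha_-<q<\alpha_+$. Split $\RR^n=\mathcal H_1\oplus\mathcal H_2$ orthogonally, with projectors $\Pi_1,\Pi_2$, so that $n^{-1}\tr(\alpha_+\Pi_1+\alpha_-\Pi_2)\to q$. Fix a unit vector $u\in\mathcal H_1$ and define
\begin{equation}\label{hard}
H=\mu_f\Pi_1+L_f\Pi_2,\qquad f(x)=\tfrac12x^\T Hx-\sqrt{pq}\,(\mu_f+\omega)\,u^\T x.
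\end{equation}
We do not rescale this instance. It satisfies
\[
\psi(z)=u+\sqrt\theta\,Rz,\qquad R=\frac{\omega(H+\omega I)^{-1}-qI}{\sqrt{\theta pq}}.
\]
The matrix $R$ has two eigenvalues, and its limiting spectral distribution has mean zero and variance one.

An \emph{alternating word} is a product, possibly empty, that alternates between the letter $R$ and letters $\varphi_j(W)$ with $j\ge1$. Its \emph{degree} is the sum of the indices $j$. Let $(\mathcal A,\tau)$ be the algebraic free product of the algebras of functions on the spectra of $R$ and $W$, equipped with their limiting distributions. We use two standard results.
\begin{enumerate}
\item[(F1)] The functional $\tau$ is a trace, and the alternating words form an orthonormal basis of $\mathcal A$ for the inner product $\tau(w^*w')$ \cite[Lectures 5--6]{ns}.
\item[(F2)] Identify $w\in\mathcal A$ with the matrix obtained by substituting $R$ and $W$. Then $n^{-1}\tr w\to\tau(w)$ in probability. This is asymptotic freeness under Haar orthogonal conjugation \cite[Section 5]{cs}.
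\end{enumerate}
The substitution is an exact homomorphism for every $n$, because the eigenvalues do not depend on $n$. Let $\mathcal M_k$ be the span of the alternating words of degree at most $k$. It is finite dimensional. Since $R^2\in\operatorname{span}\{I,R\}$ and $\lambda\varphi_j(\lambda)$ has degree $j+1$,
\begin{equation}\label{filtration}
R\mathcal M_k\subset\mathcal M_k,\qquad \mathcal M_kR\subset\mathcal M_k,\qquad W\mathcal M_k\subset\mathcal M_{k+1}.
\end{equation}
The following lemma plays the role of the zero-chain property.

\begin{lemma}\label{lem:chain}
The vectors $wu$, where $w$ is an alternating word whose rightmost letter is not $R$, are asymptotically orthonormal. Moreover, for every sequence of deterministic algorithms with $k$ rounds, there is a random subspace $\mathcal X\subset\RR^n$ such that
\begin{enumerate}
\item $\mathcal X$ contains the output and $\mathcal M_ku$;
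\item for each alternating word $w$ of degree greater than $k$, the projection of $wu$ onto $\mathcal X$ is $\op$.
\end{enumerate}
\end{lemma}
\begin{proof}
Pad the algorithm so that each round has exactly $B$ products of each kind. Let $\mathcal H_3=\RR^m$. The group $O(\mathcal H_1)\times O(\mathcal H_2)\times O(\mathcal H_3)$ acts by $A\mapsto O_3A(O_1\oplus O_2)^\T$. It preserves the law of $A$, and $O_1\oplus O_2$ commutes with $R$.

We maintain subspaces $\mathcal K_i\subset\mathcal H_i$ and a list of unit vectors called \emph{seeds}. The first seed is $u$, and initially $\mathcal K_1=\RR u$ and $\mathcal K_2=\mathcal K_3=\{0\}$. Before a query is answered, we consider each of its components, in $\mathcal H_1$ and $\mathcal H_2$ or in $\mathcal H_3$. The normalized part of the component orthogonal to $\mathcal K_i$ becomes a new seed and is added to $\mathcal K_i$. If that part vanishes, we use any unit vector of $\mathcal H_i$ orthogonal to $\mathcal K_i$, chosen from the history. We then add the components of the answer to the $\mathcal K_i$; these are not seeds. The output is treated as a last, unanswered query. The number of seeds is bounded.

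By induction and Lemma \ref{lem:cond}, the law of $A$ given the history is invariant under the subgroup that fixes every $\mathcal K_i$ pointwise.

For a seed $\xi\in\mathcal H_i$ with $i\le2$, put $\tilde\xi=\xi$ and $G_\xi=\Pi_i/\tau(\Pi_i)$. For a seed $\xi\in\mathcal H_3$, put $\tilde\xi=A^\T\xi$ and $G_\xi=W/q$. We claim that for all seeds $\xi,\xi'$ and fixed $w,w'\in\mathcal A$,
\begin{equation}\label{gram}
\ip{w\tilde\xi}{w'\tilde\xi'}=\mathbf 1_{\xi=\xi'}\,\tau(w^*w'G_\xi)+\op.
\end{equation}
To see this, condition on the history just before the later seed is added. The invariance group fixes all earlier seeds and acts transitively on the unit sphere of $\mathcal H_i\ominus\mathcal K_i$. The inner product is unchanged when $A$ and both seeds are rotated together. Its law is therefore the same if the later seed is replaced by a uniform point of this sphere, conditionally independent of $A$. Since $\dim\mathcal K_i$ is bounded, \eqref{sphere} and (F2) give \eqref{gram}.

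We have $G_u=I+cR$ for a scalar $c$. If $w$ and $w'$ do not end in $R$, then $w'R$ is an alternating word different from $w$. Thus (F1) gives $\tau(w^*w'G_u)=\mathbf 1_{w=w'}$, which proves the first assertion.

Let $\mathcal X_t=\sum_\xi\mathcal M_t\tilde\xi$, summed over all seeds, and let $\mathcal X=\mathcal X_k$. We check by induction that $\mathcal K_1\oplus\mathcal K_2\subset\mathcal X_t$ after $t$ rounds. In round $t+1$, the queries to $A$ lie in $\mathcal X_t$. The queries to $A^\T$ then lie in the span of $A\mathcal X_t$ and the seeds in $\mathcal H_3$. Their answers lie in $W\mathcal X_t+\mathcal X_0$, so the components of these answers lie in $\mathcal X_{t+1}$ by \eqref{filtration}. This proves property 1.

For property 2, we must exclude nearly dependent spanning vectors. Consider the semidefinite form $\tau(w^*w'G_\xi)$ on $\mathcal M_k$. If $w$ is a null vector, then $wG_\xi^{1/2}=0$ in $\mathcal A$ by (F1). Since $\tilde\xi$ lies in the range of $G_\xi^{1/2}$, it follows that $w\tilde\xi=0$ \emph{exactly}. For each seed, choose an orthonormal basis of $\mathcal M_k$ modulo null vectors. By \eqref{gram}, the resulting vectors $w'\tilde\xi$ form an asymptotically orthonormal family of bounded size that spans $\mathcal X$.

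Let $w$ have degree greater than $k$. By \eqref{gram}, $wu$ is asymptotically orthogonal to the members of this family with $\xi\ne u$. For $\xi=u$, the limiting inner product is $\tau(w^*w'G_u)$, which vanishes because $w'G_u\in\mathcal M_k$.
\end{proof}

\subsection{Strongly convex case}
\begin{theorem}\label{thm:lower}
Fix $\nu$, $\kappa_f>1$ and $k$. On the instance \eqref{hard}, the output $\hat x$ of every randomized algorithm with $k$ rounds satisfies
\[
\|\hat x-\xs\|^2\ge\big(\mathcal E_k+\op\big)\|\xs\|^2,\qquad\text{and}\qquad\|\xs\|^2=qQ+\op.
\]
Together with Theorem \ref{thm:upper}, this identifies $\mathcal E_k$ as the minimax relative squared error for $b=0$.
\end{theorem}
\begin{proof}
Fixing the most favorable internal randomness for each $n$, we may assume that the algorithm is deterministic. For a fixed $T$, put
\[
z^{(T)}=\sum_{i=1}^T\theta^{(i-1)/2}\big(\beta(W)R\big)^{i-1}\beta(W)u,
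\]
\[
x^{(T)}=\prox_{f/\omega}(z^{(T)})=\sqrt{pq}\,u+\big(qI+\sqrt{\theta pq}\,R\big)z^{(T)}.
\]
By \eqref{beta}, $z^{(T)}$ is a combination of the vectors $\varphi_{j_1}(W)R\cdots R\,\varphi_{j_i}(W)u$ with coefficients $\theta^{(i-1)/2}\beta_{j_1}\cdots\beta_{j_i}$. These vectors, their images under $R$, and $u$ are asymptotically orthonormal by Lemma \ref{lem:chain}.

The residual is $\res(z^{(T)})=-\theta^{T/2}(\beta(W)R)^T\beta(W)u$, whose norm is $\theta^{T/2}+\op$. Lemma \ref{lem:res} gives
\begin{equation}\label{trunc}
\|x^{(T)}-\xs\|\le2\kappa_f\theta^{T/2}+\op.
\end{equation}
Let $x^{(T)}_>$ be the part of $x^{(T)}$ formed by the words of degree greater than $k$. Summing squared coefficients, we obtain
\begin{align*}
\|x^{(T)}\|^2&=pq+q(q+p\theta)\sum_{i=1}^T\theta^{i-1}+\op,\\
\|x^{(T)}_>\|^2&=q(q+p\theta)\sum_{i=1}^T\theta^{i-1}\,\PP(J_1+\dots+J_i>k)+\op.
\end{align*}
Since $q+p\theta=1-p/Q$ and $\PP(M=i)=\theta^{i-1}/Q$, the two main terms tend to $qQ$ and $qQ\,\mathcal E_k$ as $T\to\infty$.

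By Lemma \ref{lem:chain}, both $\hat x$ and $x^{(T)}-x^{(T)}_>$ lie in $\mathcal X$, while the projection of $x^{(T)}_>$ onto $\mathcal X$ is $\op$. Hence $\|\hat x-x^{(T)}\|\ge\|x^{(T)}_>\|+\op$. Combine this with \eqref{trunc}, and let $n\to\infty$ and then $T\to\infty$.
\end{proof}

\begin{corollary}\label{cor:lower}
Let $2\le\bar\kappa\le\kappa$, $\kappa_f>1$ and $0<\epsilon\le\bar\kappa/(4\kappa)$. There is a spectrum with $p=1/2$, $\kappa_A\le\kappa$ and $\kb\le\bar\kappa$ on which every randomized algorithm needs
\[
\Omega\big((\kappa+\bar\kappa\sqrt{\kappa_f})\log(1/\epsilon)\big)
\]
rounds to be $\epsilon$-accurate with probability not tending to zero.
\end{corollary}
\begin{proof}
Let $\rho=\frac{\kappa-1}{\kappa+1}$ and $\lambda(w)=\frac{1+\kappa^{-2}}2-\frac{1-\kappa^{-2}}4(w+w^{-1})$. This function maps the unit circle onto $[\kappa^{-2},1]$, and $\lambda(\rho)=0$. Let $\nu'$ be the image under $\lambda$ of the Poisson measure on the circle with pole $\rho$. If $\deg r\le i$ and $r(0)=1$, then $w^ir(\lambda(w))$ is a polynomial with value $\rho^i$ at $\rho$. The Poisson formula and the Cauchy--Schwarz inequality give $\int r^2d\nu'\ge\rho^{2i}$.

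Given $k$, replace $\nu'$ by its Gaussian quadrature with $k+1$ nodes, which preserves these inequalities for $i\le k$. With $\eta=(\bar\kappa-1)/(\kappa-1)$, set $\nu_+=\eta\nu'+(1-\eta)\delta_1$. Then $\kappa_A\le\kappa$ and $\kb\le\eta\kappa+1-\eta=\bar\kappa$. By Lemma \ref{lem:tail}, $\PP(J>i)\ge\eta\rho^{2i}$ for $i\le k$.

The event $S>k$ is increasing in the variables $\min\{J_i,k+1\}$ and depends on the $J_i$ only through them. For a lower bound, we may therefore replace $J$ by a variable that is zero with probability $1-\eta$ and otherwise geometric with continuation probability $\rho^2$. The new sum is positive with probability $\eta'=\eta/(1-\theta+\theta\eta)\ge\eta$. By memorylessness, it is then geometric with continuation probability
\[
\zeta=\rho^2+(1-\rho^2)\theta\eta'=1-\frac{1-\rho^2}{1+\eta(Q-1)}.
\]
Since $1-p/Q\ge1/2$, we conclude that
\begin{equation}\label{explicit}
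\mathcal E_k\ge\frac\eta2\,\zeta^k.
\end{equation}
Now $\zeta\ge1/9$, $1-\rho^2\le4/\kappa$, $\eta\kappa\ge\bar\kappa/2$, and $Q=(\sqrt{\kappa_f}+1)^2/(4\sqrt{\kappa_f})\ge\sqrt{\kappa_f}/4$. Hence $1/\log(1/\zeta)=\Omega(\kappa+\bar\kappa\sqrt{\kappa_f})$. Take the largest $k$ with $\zeta^k>\epsilon$. As $\eta\ge2\epsilon$, \eqref{explicit} gives $\mathcal E_k>\epsilon^2$, and Theorem \ref{thm:lower} applies.
\end{proof}

We can now answer the opening question for the matrix that prompted it.

\begin{corollary}\label{cor:path}
Let $A_0$ be the difference matrix on a path of $2N$ blocks, as in \cite{zhu}, so that $\kappa_A\asymp N$. Let $b=0$, $\kappa_f\ge2N$ and $0<\epsilon\le1/4$. In random orientation, the minimax number of rounds is $\Theta(\sqrt{\kappa_A\kappa_f}\log(1/\epsilon))$.
\end{corollary}
\begin{proof}
Here $\nu$ is uniform on the points $2-2\cos\frac{\pi i}{2N}$, $0\le i<2N$. Thus $p=1/(2N)$, $\ell=2N-1$ and $1/\log(1/\theta)\asymp Q\asymp\sqrt{\kappa_f/N}$. Since $J\le\ell$, we have $\PP(S>i\ell)\le\theta^i$, which gives the upper bound.

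For the lower bound, let $\deg r\le k\le\ell$, and let $I_r$ be the mean of $r^2$ under the arcsine law on $[0,4]$. Expansion in Chebyshev polynomials gives $\max\{r(0)^2,r(4)^2\}\le(2k+1)I_r$. The trapezoidal rule in the angle is exact for $r^2$, so
\[
\int r^2d\nu=I_r+\frac{r(0)^2-r(4)^2}{4N}\ge\Big(1-\frac{2k+1}{4N}\Big)I_r+\frac{r(0)^2}{4N}\ge\frac{r(0)^2}{2k+1}.
\]
Taking $r=\sum_{j=0}^k\varphi_j(0)\varphi_j$ shows that $\sum_{j=0}^k\varphi_j(0)^2\le2k+1$, that is, $\PP(J\le k)\le2k/\ell$. Hence $\PP(J>\ell/4)\ge1/2$. With probability at least $1/2$, at least half of $J_1,\dots,J_i$ exceed $\ell/4$. Therefore $\mathcal E_k\ge\theta^{i-1}/4$ whenever $k\le i\ell/8$, and Theorem \ref{thm:lower} completes the proof.
\end{proof}

\subsection{Convex case}
\begin{corollary}
Let $\bar\kappa\ge2$ and $0<\epsilon<L_fD^2/64$. There are convex instances with $p=1/2$, $\kb\le\kappa_A\le\bar\kappa$ and $\PP(\|\xs\|\le D)\to1$ on which every randomized algorithm needs $\Omega(\bar\kappa D\sqrt{L_f/\epsilon})$ rounds to reach $\Gap(x)\le\epsilon$ with probability not tending to zero.
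\end{corollary}
\begin{proof}
Take $\mu_f=64\epsilon/D^2$ and $k=\lfloor\bar\kappa\sqrt{\kappa_f}/32\rfloor$. Use the spectrum in \eqref{explicit} with $\kappa=\bar\kappa$. Then $\eta=1$ and $1-\zeta\le16/(\bar\kappa\sqrt{\kappa_f})$, so $\mathcal E_k\ge1/4$. Scale the linear term in \eqref{hard} so that $\|\xs\|\to D/2$. After $k$ rounds,
\[
\Gap(\hat x)\ge\frac{\mu_f}2\|\hat x-\xs\|^2\ge\frac{\mu_fD^2}{32}+\op=2\epsilon+\op.\qedhere
\]
\end{proof}

\section{Quadratic objectives and linear span methods}\label{sec:quad}
Algorithm \ref{alg} uses Gaussian averages of the proximal map of $f$. For quadratic objectives, we can apply the same delays on the side of $f$ and use gradients only.

\begin{theorem}\label{thm:span}
Let $b=0$ and $f(x)=\frac12x^\T Hx-c^\T x$. Suppose that the eigenvalues of $H$ lie in a fixed finite subset of $[\mu_f,L_f]$, with known frequencies that converge to positive limits. For $0<\epsilon\le1/2$, put
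\[
\gamma^{-1}=\kappa_A+\frac{40Q\kb}p+\frac{40\sqrt{\kappa_f}}q,\qquad k=\big\lceil\gamma^{-1}\log(32/\epsilon^2)\big\rceil.
\]
There is a linear span method that is $\epsilon$-accurate with probability tending to one and uses $O(k\log k+\sqrt{\kappa_f}\log(\kappa_f/(p\epsilon)))$ gradients and products in total.
\end{theorem}
\begin{proof}
Let $\alpha(\lambda)=\omega/(\lambda+\omega)$, and write $\EE_H$ for the average over the eigenvalues of $H$. The first equation of Lemma \ref{lem:calib} reads $\EE_H\alpha=q$. We have $\psi(z)=\psi(0)+a(H)z$, where $a=(\alpha-q)/\sqrt{pq}$. Expand $a=\sum_{i\ge1}a_i\chi_i$ in the orthonormal polynomials of $\EE_H$. Since $\EE_H[(\alpha_+-\alpha)(\alpha-\alpha_-)]\ge0$, Lemma \ref{lem:contract} gives $\sum_ia_i^2\le\theta$. Thus
\[
\eta:=1-\sum_ia_i^2=\frac{\EE_H[\alpha(1-\alpha)]}{pq}\ge\frac1Q.
\]

\emph{The method.} Suppose first that $\psi(0)$ is known. Use the dyadic schedule for $z_t$, and replace the update of $y_t$ by
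\[
y_t=\psi(0)+\sum_ia_i\chi_i(H)\,z_{\hat\imath\lfloor t/\hat\imath\rfloor}.
\]
This recursion is linear, so it can be run without knowing $\sigma$. We have $z_0=0$ and $Hv=\nabla f(v)-\nabla f(0)$. Hence it is a linear span method, and by \eqref{cost} its first $2k$ steps use $O(k\log k)$ gradients and products.

Normalize $\sigma=1$, so that $e_0=C(1)=1$. Put $c_t=\|\psi(0)\|^2+\sum_ia_i^2v_{\hat\imath\lfloor t/\hat\imath\rfloor}$. After step $2k$, continue with the exact steps used in the proof of Proposition \ref{prop:error}; here $\psi_v=\psi$. Condition \eqref{hyp} holds throughout, because $\EE_H\chi_i=0$ and $\EE_H[\chi_i\chi_{i'}]=\mathbf 1_{i=i'}$. From \eqref{xT} on, that proof uses only Proposition \ref{prop:gauss} and the exact steps. Its conclusion therefore holds here, as does \eqref{ed}, with
\begin{equation}\label{dH}
d_t=\sum_ia_i^2\,e_{\hat\imath\lfloor t/\hat\imath\rfloor}.
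\end{equation}

\emph{The delay on the side of $f$.} Take $r_j$ from Lemma \ref{lem:poly} for the interval $[\mu_f+\omega,L_f+\omega]$, and evaluate it at $\lambda+\omega$. The function $r_j+\alpha(1-r_j)$ is a polynomial in $\lambda$ of degree at most $j$, and it differs from $\alpha$ by $(1-\alpha)r_j$. Consequently,
\[
\sum_{j\ge0}e^{\gamma j}\sum_{i>j}a_i^2\le\frac{10}{pq}\,\EE_H\Big[(1-\alpha)^2\sqrt{\alpha/\alpha_-}\Big]\le10\sqrt{\frac\eta{q\alpha_-}}\le\frac{10\,\eta\sqrt{\kappa_f}}q.
\]
The second inequality is Cauchy--Schwarz, with $\EE_H[\alpha(1-\alpha)]=pq\eta$ and $\EE_H(1-\alpha)^3\le p$. The third uses $\eta\ge(1-\alpha_+)/p$ and $\alpha_-(1-\alpha_+)=\alpha_+(1-\alpha_-)/\kappa_f\ge pq/\kappa_f$. Summation by parts now gives
\[
\sum_ia_i^2e^{\gamma i}\le1-\eta+2\gamma\cdot\frac{10\,\eta\sqrt{\kappa_f}}q\le1-\frac\eta2.
\]

\emph{The rate.} We claim that $e_{2t}\le2e^{-\gamma t}$ and $d_{2t}\le(2-\eta)e^{-\gamma t}$ for $0\le t\le k$. Suppose that both hold below $t$. By \eqref{dH} and $e_0=1$, we have $d_{2t}\le\sum_ia_i^2\cdot2e^{-\gamma(t-i)}\le(2-\eta)e^{-\gamma t}$. By \eqref{ed}, $d_{-1}=1\le2-\eta$ and Lemma \ref{lem:S},
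\[
e_{2t}\le(2-\eta)e^{-\gamma t}\,\EE e^{\gamma J}\le(2-\eta)\Big(1+\frac\eta2\Big)e^{-\gamma t}\le2e^{-\gamma t}.
\]
Proposition \ref{prop:error} then gives $\|x_{2k}-\xs\|^2\le(\epsilon^2/16+\op)\|\xs\|^2$.

\emph{Initialization.} It remains to supply $\psi(0)=(H+\omega I)^{-1}c/\sqrt{pq}$. With $O(\sqrt{\kappa_f}\log(\kappa_f/(p\epsilon)))$ gradients, Chebyshev iteration finds a vector $y$ such that $c'=(H+\omega I)y$ satisfies $\|c'-c\|\le\epsilon\sqrt p\,\|c\|/(8\kappa_f)$. Run the method with $c'$ in place of $c$, for which $\psi(0)=y/\sqrt{pq}$ is known. The solution moves by at most $\|c'-c\|/\mu_f$, whereas $\|\xs\|\ge\|Pc\|/L_f=(\sqrt p+\op)\|c\|/L_f$. With probability tending to one, the relative change is at most $\epsilon/4$.
\end{proof}

For $p$ bounded away from $0$ and $1$, the total cost is $\tilde O((\kappa_A+\kb\sqrt{\kappa_f})\log(1/\epsilon))$. The instance \eqref{hard} satisfies the hypotheses of Theorem \ref{thm:span}, so Corollary \ref{cor:lower} shows that this is optimal up to logarithmic factors.

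\section{Conclusions}
In random orientation, the minimax error for linearly constrained strongly convex minimization is given by the compound geometric tail \eqref{Ek}. When the null space has a constant fraction of the dimension, the smallest singular value contributes only an additive cost. The factor that multiplies $\sqrt{\kappa_f}$ is then governed by the harmonic mean of the singular values. For suitable spectra, the full product $\kappa_A\sqrt{\kappa_f}$ remains necessary, even without alignment and against all randomized algorithms.

Three questions are left open. We do not know whether the logarithmic gap between rounds and sequential iterations is necessary. For non-quadratic $f$, we have not bounded the number of gradients at the same order as the number of products. Finally, our proofs do not cover the non-convex objectives and general outer functions $h$ studied in \cite{zhu}.

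\begin{thebibliography}{99}\small
\bibitem{bolthausen} E.~Bolthausen. An iterative construction of solutions of the TAP equations for the Sherrington--Kirkpatrick model. \emph{Comm. Math. Phys.} 325, 2014.
\bibitem{cmw} M.~Celentano, A.~Montanari, Y.~Wu. The estimation error of general first order methods. \emph{COLT}, 2020.
\bibitem{chewi} S.~Chewi, J.~de Dios Pont, J.~Li, C.~Lu, S.~Narayanan. Query lower bounds for log-concave sampling. \emph{FOCS}, 2023.
\bibitem{cs} B.~Collins, P.~\'Sniady. Integration with respect to the Haar measure on unitary, orthogonal and symplectic group. \emph{Comm. Math. Phys.} 264, 2006.
\bibitem{dem} M.~Derezi\'nski, E.~N.~Epperly, R.~A.~Meyer. The matrix-vector complexity of $Ax=b$. arXiv:2602.04842, 2026.
\bibitem{fan} Z.~Fan. Approximate message passing algorithms for rotationally invariant matrices. \emph{Ann. Statist.} 50, 2022.
\bibitem{fletcher} A.~K.~Fletcher, P.~Pandit, S.~Rangan, S.~Sarkar, P.~Schniter. Plug-in estimation in high-dimensional linear inverse problems: a rigorous analysis. \emph{NeurIPS}, 2018.
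\bibitem{giles} M.~B.~Giles. Multilevel Monte Carlo path simulation. \emph{Oper. Res.} 56, 2008.
\bibitem{mamp} L.~Liu, S.~Huang, B.~M.~Kurkoski. Memory AMP. \emph{IEEE Trans. Inf. Theory} 68, 2022.
\bibitem{oamp} J.~Ma, L.~Ping. Orthogonal AMP. \emph{IEEE Access} 5, 2017.
\bibitem{montanari} A.~Montanari. Optimization of the Sherrington--Kirkpatrick Hamiltonian. \emph{FOCS}, 2019.
\bibitem{nesterov} Y.~Nesterov. \emph{Lectures on Convex Optimization}. Springer, 2018.
\bibitem{ns} A.~Nica, R.~Speicher. \emph{Lectures on the Combinatorics of Free Probability}. Cambridge University Press, 2006.
\bibitem{ps} F.~Pedregosa, D.~Scieur. Acceleration through spectral density estimation. \emph{ICML}, 2020.
\bibitem{vamp} S.~Rangan, P.~Schniter, A.~K.~Fletcher. Vector approximate message passing. \emph{IEEE Trans. Inf. Theory} 65, 2019.
\bibitem{salim} A.~Salim, L.~Condat, D.~Kovalev, P.~Richt\'arik. An optimal algorithm for strongly convex minimization under affine constraints. \emph{AISTATS}, 2022.
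\bibitem{scaman} K.~Scaman, F.~Bach, S.~Bubeck, Y.~T.~Lee, L.~Massouli\'e. Optimal algorithms for smooth and strongly convex distributed optimization in networks. \emph{ICML}, 2017.
\bibitem{shamir} O.~Shamir. A simple complexity lower bound for solving $Ax=b$. arXiv:2609.10874, 2026.
\bibitem{takeuchi} K.~Takeuchi. Rigorous dynamics of expectation-propagation-based signal recovery from unitarily invariant measurements. \emph{IEEE Trans. Inf. Theory} 66, 2020.
\bibitem{ws} B.~Woodworth, N.~Srebro. Tight complexity bounds for optimizing composite objectives. \emph{NeurIPS}, 2016.
\bibitem{zhu} Z.~Zhu, F.~Chen, J.~Zhang, Z.~Wen. On the optimal lower and upper complexity bounds for a class of composite optimization problems. arXiv:2308.06470, 2023.
\end{thebibliography}

\end{document}
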